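\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Many investors with relative VaR constraints]{Many investors with relative value at risk constraints: existence of equilibria and aggregate risk taking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ investors in a complete market such as the Black Scholes market. Each maximizes expected utility and has to reach a weighted sum of the others' terminal wealth with a prescribed probability $\alpha_i<1$. The utilities may differ, as long as relative risk aversion is bounded away from zero and infinity. If the investors can randomize privately, a Nash equilibrium exists for every $n$ under an explicit condition on the initial capitals. A variant covers private signals of bounded precision. For average benchmarks and bounded parameters, it suffices that each capital exceeds $\alpha_i$ times the price of the benchmark by a margin of order $\sqrt{\ln n/n}$, and the factor $\alpha_i$ cannot be lowered in general. If, moreover, the mean benchmark weight stays below one by a fixed amount, then in every equilibrium the average wealth is, up to an error of the same order, the payoff of a fund whose exposure never leaves the range spanned by the investors' Merton portfolios and the Kelly portfolio. For logarithmic utility and average benchmarks we also obtain exact equilibria without randomization, at the same capital threshold, when a positive fraction of the investors start behind their benchmarks and the capitals avoid a set of exponentially small probability. On this set, existence can depend on the divisibility of $n$.
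\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} Nash equilibrium; relative performance; value at risk; heterogeneous preferences; Kelly portfolio; number partitioning}

\section{Introduction}
Portfolio theory usually treats the benchmark of an investor as given. For a fund manager, however, the benchmark is often her peer group, and her peers react to what she does. In this paper, we study the game of \cite{BG25}, in which each of $n$ agents maximizes expected utility and has to keep up with the others with a prescribed probability. We ask when this game has a Nash equilibrium, and how much risk the group as a whole takes in equilibrium.

We begin with the related literature. Most portfolio games insert relative wealth into the utility function, see e.g.\ \cite{ET15} and \cite{LZ19}. In complete markets, general utilities have been treated by \cite{BG23} for additive and by \cite{Ta23} for multiplicative comparisons. Equilibria can fail to exist under trading constraints \citep{FR11}, and pure equilibria can fail to exist when incentives are convex \citep{BM14}. That competition leads to randomization is known from investment contests \citep{BC80} and from models of status \citep{RR12}. \cite{Wh26} proves existence for a large class of symmetric contests in which the players choose distributions. In these games the competitors affect an agent's payoff, but not the set of her feasible strategies.

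A second line of research considers one agent with a value-at-risk constraint, relative to a constant \citep{BS01} or to an exogenous benchmark \citep{BST06}. Her optimal wealth has a jump, because she abandons the target where it is too expensive. \cite{BG25} make the benchmark endogenous and find the equilibria for two agents with the same CRRA utility. For $n\ge3$ they consider logarithmic utility. If $\sum_i\alpha_i\le1$, they describe the form of an equilibrium. Otherwise they show that a solution of a system of mixed-integer programs, if there is one, yields an equilibrium. They name different utilities and different information as open problems.

In the model, agent $i$ has initial capital $x_i$, and her terminal wealth $X_i$ has to satisfy
\begin{equation}\label{eq:var}
\PP\Big(X_i\ge\sum_{j\ne i}\beta_{ij}X_j\Big)\ge\alpha_i ,
\end{equation}
where $\alpha_i<1$. Her benchmark has the price $b_i=\sum_{j\ne i}\beta_{ij}x_j$. We allow any utilities whose relative risk aversion is bounded away from $0$ and $\infty$. We speak of \emph{average benchmarks} if $\beta_{ij}=\beta_i/(n-1)$, the mean of the $\beta_i$ is at most one, and the parameters obey bounds which do not depend on $n$. We obtain three results.

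First, if the agents can randomize privately, an exact Nash equilibrium exists for every $n$ and all weights, provided that $x_i>\chi(\alpha_i)b_i$ for an explicit function $\chi$ (Theorem~\ref{thm:ex}). For average benchmarks, $x_i>\alpha_ib_i+C\sqrt{\ln n/n}$ is enough, and the factor $\alpha_i$ is optimal for logarithmic utility (Corollary~\ref{cor:sharp}). Under a stronger capital condition, existence extends to finite private signals about the market which have bounded likelihood ratios (Theorem~\ref{thm:info}).

Second, the jumps of the individual agents cancel. Consider average benchmarks, no signals, and a mean of the $\beta_i$ which is bounded away from one. Then in \emph{every} equilibrium the average wealth is within $C\sqrt{\ln n/n}$ of a fund which, in the Black Scholes market, holds at all times a portfolio in the range spanned by the agents' Merton portfolios and the log-optimal (Kelly) portfolio (Theorems~\ref{thm:agg} and~\ref{thm:repl}). This range does not depend on the capitals or on the $\alpha_i$.

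Third, we return to logarithmic utility without randomization, for average benchmarks. The condition $x_i\ge\alpha_ib_i$ is necessary up to $C/n$. If a positive fraction of the agents start behind their benchmarks, it is also sufficient, except for a set of capital vectors of exponentially small probability (Theorem~\ref{thm:pure}). The exception cannot be removed. In an example with two capital levels, a pure equilibrium exists if and only if $n$ is a multiple of ten.

Several ideas in the proofs are borrowed. The function $\chi$ comes from the uniform randomization of \cite{BC80} and of General Lotto games \citep{Ha08}. Combining set-valued integrals with Kakutani's theorem goes back to \cite{Sc73}, and we handle ties by the overbidding argument behind the payoff security of \cite{Re99}. The third result rests on a form of balanced sampling \citep{DT04} with exponentially small error. Errors of this size are known from random number partitioning \citep{KKLO86}, and we use the Fourier method of that field \citep{BCP01}.

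The market and the game are introduced in Section~\ref{sec:FM}. Section~\ref{sec:gen} treats general utilities, and Section~\ref{sec:log} pure equilibria for logarithmic utility. Section~\ref{sec:ex} contains the example. Auxiliary results are proved in the appendix.

\section{Financial market}\label{sec:FM}
We work with an arbitrage-free and complete market on $(\Omega,\F,\PP)$ with horizon $T$ and state price density $Z=Z_T>0$. An $\F$-measurable claim $X\ge0$ is replicated at the price $\EE[ZX]$. Throughout we assume the following about the market and the utilities.
\begin{itemize}
\item[(M)] $\EE Z^p<\infty$ for all $p\in\R$. There are independent $\F$-measurable random variables $V_0,V_1,\ldots$, uniform on $[0,1]$, such that $Z=\zeta(V_0)$ for a Borel function $\zeta>0$.
\item[(U)] $U_i\in C^2(0,\infty)$, $U_i'>0$ and $\gamma_-\le-xU_i''(x)/U_i'(x)\le\gamma_+$ for all $i$ and $x$, where $0<\gamma_-\le1\le\gamma_+<\infty$.
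\end{itemize}
The main example is the Black Scholes market with zero interest, drift $\mu$ and regular volatility matrix $\sigma$. There $Z_t=\exp(-\theta^\top W_t-\frac12\|\theta\|^2t)$ with $\theta=\sigma^{-1}\mu$. We let $V_0$ encode $W_T$ and obtain $V_1,V_2,\ldots$ from the Brownian bridge. Note that the interval $[\gamma_-,\gamma_+]$ is always chosen to contain $1$. By (U),
\begin{equation}\label{eq:rra}
r^{-\gamma_+}\le U_i'(rx)/U_i'(x)\le r^{-\gamma_-},\qquad r\ge1.
\end{equation}
Hence $I_i:=(U_i')^{-1}$ is defined on $(0,\infty)$, and $I_i$ and $|U_i|$ are bounded by powers near $0$ and $\infty$. In particular $U_i(I_i(Z))$ is integrable. By concavity, $U_i(X)\le U_i(I_i(Z))+ZX$.

Let $n\ge2$, $x_i>0$, $\alpha_i\in[0,1)$, $\beta_{ij}\ge0$ and $\beta_{ii}=0$. At time $0$, agent $i$ privately draws a number $\xi_i$. The $\xi_i$ are independent, uniform on $[0,1]$ and independent of $\F$. A terminal wealth $X_i>0$ is \emph{admissible} if it is $\F\vee\sigma(\xi_i)$-measurable, $U_i(X_i)$ is integrable and $\EE[ZX_i\mid\xi_i]=x_i$. It is \emph{pure} if it is $\F$-measurable. Given the wealth of the others, agent $i$ solves
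$$(P_n)\left\{\begin{array}{l}\EE U_i(X_i)\to\max\\ \PP(X_i\ge\sum_{j}\beta_{ij}X_j)\ge\alpha_i,\\ X_i\text{ is admissible.}\end{array}\right.$$

\begin{definition}
A vector $(X_1,\ldots,X_n)$ is a \emph{Nash equilibrium} if each $X_i$ solves $(P_n)$ given the other components. It is a \emph{pure} Nash equilibrium if all $X_i$ are pure.
\end{definition}

\begin{remark}
\begin{itemize}
\item[a)] The budget constraint holds for each draw separately. Thus no bets on $\xi_i$ are traded. The agent only selects an ordinary self-financing strategy at random.
\item[b)] Against given competitors, randomized deviations achieve no more than pure ones (Lemma~\ref{lem:br}). Pure equilibria are therefore equilibria in the sense of \cite{BG25}.
\item[c)] Without \eqref{eq:var}, the unique optimum is $I_i(Z/\lambda)$ with $\lambda$ fixed by the budget. We call it the \emph{Merton wealth} of agent $i$.
\end{itemize}
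\end{remark}

We fix $\eps\in(0,\frac12)$ and write $r_n:=\sqrt{\ln n/n}$. The letter $C$ denotes constants which depend only on $\eps$, $\gamma_\pm$ and the law of $Z$, and which may change from line to line. Average benchmarks are defined by the following condition, which is in force only where we say so.
\begin{itemize}
\item[(A)] $\beta_{ij}=\beta_i/(n-1)$ for $j\ne i$, with $\sum_i\beta_i\le n$, \ $x_i,\beta_i\in[\eps,1/\eps]$ and $\alpha_i\in[\eps,1-\eps]$.
\end{itemize}

\section{General utility}\label{sec:gen}
We use the deflated wealth $Y_i:=ZX_i$ and the deflated benchmark $B_i:=\sum_j\beta_{ij}Y_j$. Let $F_i(v):=\PP(B_i\le v\mid\F)$. For multipliers $\lambda_i>0$ and $\eta_i\ge0$ put
$$a_i(z):=zI_i(z/\lambda_i),\qquad \ell_i(v,z):=v-a_i(z)-\lambda_i\big[U_i(v/z)-U_i(a_i(z)/z)\big].$$
For $\lambda_i=0$ put $a_i:=0$ and $\ell_i(v,z):=v$. Then $\ell_i\ge0$ is the loss from holding $v$ instead of the \emph{floor} $a_i(z)$. The \emph{ceiling} $c_i(z)\ge a_i(z)$ is defined by $\ell_i(c_i(z),z)=\eta_i$. By Lemma~\ref{lem:br}, best responses are described by the two conditions
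\begin{gather}
Y_i\text{ maximizes }v\mapsto\eta_iF_i(v)-\ell_i(v,Z)\text{ over }v>0\text{ a.s.},\label{eq:max}\\
\eta_i\big(\PP(Y_i\ge B_i)-\alpha_i\big)=0.\label{eq:slack}
\end{gather}
Further, let
$$\Gamma(z):=\frac{\max_\pm z^{1-1/\gamma_\pm}}{\EE\min_\pm Z^{1-1/\gamma_\pm}}\ge1,\qquad H_i:=x_i+\frac{4b_i}{(1-\alpha_i)^2},\qquad w_i:=2x_i+\frac{2H_i}{\gamma_-}.$$
All moments of $\Gamma(Z)$ are finite. By Lemma~\ref{lem:fc}, condition \eqref{eq:max} implies $a_i(Z)\le Y_i\le c_i(Z)$, and
\begin{equation}\label{eq:env}
c_i\le w_i\Gamma\qquad\text{whenever }\EE a_i(Z)\le x_i\text{ and }\eta_i\le H_i .
\end{equation}

\subsection{Existence of Nash equilibria}
Let $\chi(\alpha):=2\alpha$ for $\alpha\le\frac12$ and $\chi(\alpha):=\frac1{2(1-\alpha)}$ for $\alpha\ge\frac12$.

\begin{theorem}[Existence]\label{thm:ex}
There is a constant $C$ such that a Nash equilibrium, in general not pure, exists in each of the following cases.
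\begin{itemize}
\item[a)] $x_i>\chi(\alpha_i)b_i$ for all $i$.
\item[b)] For some $\delta\in(0,\eps]$ and all $i$ we have $x_i\le1/\eps$, $\alpha_i\le1-\eps$, $\sum_j\beta_{ij}\le1/\eps$, $\sum_j\beta_{ij}^2\le\delta^2$ and
$$x_i>\alpha_ib_i+C\delta\sqrt{\ln(1/\delta)}.$$
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: The constraint is affordable.} We find numbers $k_i<x_i$ with the following property. Let $\rho\ge1$, and let each $Y_j$ be $\F\vee\sigma(\xi_j)$-measurable with $0\le Y_j\le w_j\Gamma(Z)$ and $\EE Y_j\le\rho x_j$. Then there is an $\F\vee\sigma(\xi_i)$-measurable $R\ge0$ with
\begin{equation}\label{eq:afford}
\PP(R\ge B_i\mid\F)\ge\alpha_i,\qquad\EE R\le\rho k_i .
\end{equation}
Write $\bar B:=\EE[B_i\mid\F]$, so that $\EE\bar B\le\rho b_i$. In case a) with $\alpha_i\ge\frac12$, take $R=\xi_i\bar B/(1-\alpha_i)$. Integrating over $\xi_i$ first gives $\PP(R<B_i\mid\F)\le1-\alpha_i$. If $\alpha_i<\frac12$, use the claim for $\alpha_i=\frac12$ with probability $2\alpha_i$, and $0$ otherwise. This gives \eqref{eq:afford} with $k_i=\chi(\alpha_i)b_i$.

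In case b) we have $w:=\max_jw_j\le C$. Put $t:=w\delta\sqrt{\ln(1/\delta)}$. The $Y_j$ are independent given $\F$, so Hoeffding's inequality yields $\PP(B_i>\bar B+t\Gamma(Z)\mid\F)\le\delta^2$. Take $R=(\bar B+t\Gamma(Z))\1\{\xi_i\le\alpha_i/(1-\delta^2)\}$. Then \eqref{eq:afford} holds with
$$k_i=\frac{\alpha_i}{1-\delta^2}\big(b_i+t\,\EE\Gamma(Z)\big)\le\alpha_ib_i+C\delta\sqrt{\ln(1/\delta)}.$$

\emph{Step 2: A fixed point for the multipliers.} As a function of $\lambda_i$, the price $\EE a_i(Z)$ increases continuously from $0$ to $\infty$. Let it equal $x_i$ at $\lambda_i^+$. Choose $K>1$ large and then $\lambda_i^-\in(0,\lambda_i^+)$ small, such that
\begin{equation}\label{eq:K}
(1-K^{-\gamma_-})\big(x_i-K\,\EE a_i(Z)\big)>k_i\qquad\text{for }\lambda_i=\lambda_i^- .
\end{equation}
Let $\Theta:=\prod_i[\lambda_i^-,\lambda_i^+]\times[0,H_i]$. For $\vartheta=(\lambda_i,\eta_i)_i\in\Theta$ and $z>0$, the \emph{state game} is the game in which agent $i$ picks $v_i>0$ and receives
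$$\eta_i\1\Big\{v_i\ge\sum_j\beta_{ij}v_j\Big\}-\ell_i(v_i,z).$$
For a mixed profile $\nu=\nu_1\otimes\cdots\otimes\nu_n$ let $P_i(\nu):=\nu(v_i\ge\sum_j\beta_{ij}v_j)$. Let $\Phi(\vartheta,z)$ be the set of all $(e,p)\in\R^{2n}$ for which the state game has a mixed equilibrium $\nu$ with
\begin{equation}\label{eq:Phi}
e_i=\int v\,\nu_i(dv),\qquad0\le p_i\le P_i(\nu),\qquad\eta_ip_i=\eta_iP_i(\nu)\qquad\text{for all }i.
\end{equation}
By Lemma~\ref{lem:state}, $\Phi$ has non-empty values and a closed graph. By \eqref{eq:env}, $0\le e_i\le w_i\Gamma(z)$.

We use the following facts from \citet[Theorems 1, 2, 4 and Corollary 5.2]{Au65}. If a correspondence from $[0,1]$ to $\R^{2n}$ has a Borel graph, non-empty closed values and an integrable bound, then the set of integrals of its measurable selections is non-empty, convex and compact. If the correspondence has a closed graph in an additional parameter and the bound is uniform, then so has its integral. Hence Kakutani's theorem applies on $\Theta\times\prod_i[0,w_i\EE\Gamma(Z)]\times[0,1]^n$. It yields $(\vartheta,e,p)$ such that $(e,p)\in\int_0^1\Phi(\vartheta,\zeta(u))\,du$ and
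\begin{equation}\label{eq:fix}
\vartheta\text{ maximizes }\sum_i\big[\lambda_i(x_i-e_i)+\eta_i(\alpha_i-p_i)\big]\text{ over }\Theta .
\end{equation}

\emph{Step 3: The strategies.} Take a Borel selection with integral $(e,p)$. By Lemma~\ref{lem:state} and von Neumann's measurable selection theorem, it comes for almost every $u$ from an equilibrium $\nu(u)$ which depends measurably on $u$. Let $Q_i(u,\cdot)$ be the quantile function of $\nu_i(u)$, and define
$$Y_i:=Q_i\big(V_0,(\xi_i+V_i)\bmod1\big),\qquad X_i:=Y_i/Z .$$
Given $\F$, the vector $(Y_i)_i$ has law $\nu(V_0)$. Thus \eqref{eq:max} holds, and $\PP(Y_i\ge B_i)\ge p_i$ with equality if $\eta_i>0$. Moreover $(Z,Y_1,\ldots,Y_n)$ is independent of $(\xi_1,\ldots,\xi_n)$, so that $\EE[Y_i\mid\xi_i]=e_i$.

\emph{Step 4: The constraints hold.} If $e_i<x_i$, then $\lambda_i=\lambda_i^+$ by \eqref{eq:fix}, and $e_i\ge\EE a_i(Z)=x_i$, which is absurd. Hence $e_i\ge x_i$ for all $i$. If $p_i>\alpha_i$, then $\eta_i=0$. Hence $\eta_i\PP(Y_i\ge B_i)\le\eta_i\alpha_i$ for all $i$, and Lemma~\ref{lem:fc}~c) applies.

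Suppose that $\rho:=\max_je_j/x_j>1$, and let $i$ attain the maximum. Then $\lambda_i=\lambda_i^-$. Lemma~\ref{lem:fc}~c) with $R$ from Step 1, followed by Lemma~\ref{lem:fc}~a) and \eqref{eq:K}, gives the contradiction
$$\rho k_i\ge\EE\ell_i(Y_i,Z)\ge(1-K^{-\gamma_-})\big(\rho x_i-K\,\EE a_i(Z)\big)>\rho k_i .$$
Therefore $e_i=x_i$ for all $i$. Since $a_i(Z)\le Y_i\le w_i\Gamma(Z)$ and $\lambda_i>0$, each $X_i$ is admissible. Now $\EE B_i=b_i$, so Lemma~\ref{lem:fc}~c) yields $\eta_i<H_i$, and \eqref{eq:fix} forces $p_i\ge\alpha_i$. Thus \eqref{eq:var} and \eqref{eq:slack} hold. By Lemma~\ref{lem:br}~c), each $X_i$ solves $(P_n)$.
\end{proof}

\begin{remark}
By the independence in Step 3, the constraint \eqref{eq:var} also holds conditionally on $(\xi_1,\ldots,\xi_n)$. So the portfolios which are actually traded satisfy all budget and probability constraints exactly. The draws only prevent an agent from knowing in which scenarios her competitors will be strong.
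\end{remark}

\subsection{Different information}
In this subsection only, agent $i$ also observes at time $0$ a signal $G_i$ with finitely many values. The signals are independent given $\F$, the $\xi_j$ are independent of $\F$ and the signals jointly, and
$$\PP(G_i=g\mid\F)=\PP(G_i=g)L_{ig},$$
where $L_{ig}$ is a Borel function of $V_0$ with values in $[1/\Lambda,\Lambda]$. In the Black Scholes market this covers noisy forecasts of the terminal stock prices. Conditioning on $G_i$ does not change the null sets of $\F$, and hence it does not change replication prices. Agent $i$ chooses an admissible $X_{ig}$ for each $g$ and obtains $X_i=X_{iG_i}$. In a Nash equilibrium, each $X_{ig}$ is optimal when the expected utility and the probability in \eqref{eq:var} are computed under $\PP(\cdot\mid G_i=g)$.

\begin{theorem}\label{thm:info}
With such signals, Theorem~\ref{thm:ex} remains true if $b_i$ is replaced by $\Lambda b_i$ and $C$ may depend on $\Lambda$.
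\end{theorem}

\begin{proof}
We treat each pair $(i,g)$ as a player with multipliers $\lambda_{ig},\eta_{ig}$. Given $\F$, the benchmark $B_i=\sum_j\beta_{ij}Y_{jG_j}$ is a sum of independent terms and is independent of $(G_i,\xi_i)$. So the player has utility $\EE[L_{ig}U_i(X_{ig})]$, success probability $\EE[L_{ig}F_i(Y_{ig})]$ and cost $\EE Y_{ig}$. Her Lagrangian leads to \eqref{eq:max} with the multipliers $\lambda_{ig}L_{ig}$ and $\eta_{ig}L_{ig}$.

In the state game, each opponent $j$ now uses the mixture $\sum_g\PP(G_j=g)L_{jg}\nu_{jg}$. This is weakly continuous in $(L,\nu)$, so the proof of Lemma~\ref{lem:state} applies with the values of $L$ as further parameters. In Step 2 we integrate $(e_{ig},L_{ig}p_{ig})$.

Two estimates change. If $\EE Y_{jg}\le\rho x_j$ for all $j,g$, then $\EE B_i\le\rho\Lambda b_i$. By \eqref{eq:rra}, the factor $L_{ig}$ changes the floor by at most the factor $\Lambda^{1/\gamma_-}$ in either direction. Hence \eqref{eq:env} holds with $H_i=x_i+4\Lambda b_i/(1-\alpha_i)^2$ and $w_i=2\Lambda^{2/\gamma_-}x_i+2\Lambda H_i/\gamma_-$. Finally, the success probabilities of the claims $R$ in \eqref{eq:afford} and in Lemma~\ref{lem:fc}~c) are bounded conditionally on $\F$. Since $\EE L_{ig}=1$, the same bounds hold after weighting by $L_{ig}$. With these constants, Steps 1 to 4 are unchanged.
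\end{proof}

\subsection{Aggregate wealth}
An agent with a binding constraint switches abruptly between her benchmark and her floor. If many agents switched in the same market state, the aggregate wealth would jump as well. The next theorem excludes this.

\begin{theorem}[Aggregate wealth]\label{thm:agg}
Assume (A). Let $(X_1,\ldots,X_n)$ be any Nash equilibrium, let $\bar X:=\frac1n\sum_iX_i$, and let $D$ be the set of agents who do not hold their Merton wealth. Suppose that
\begin{equation}\label{eq:sub}
\sum_{i\in D}\beta_i\le(1-\eps)n,
\end{equation}
which is automatic if $\sum_i\beta_i\le(1-\eps)n$. Then there is a function $m:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:sand}
r^{-1/\gamma_-}m(z)\le m(rz)\le r^{-1/\gamma_+}m(z),\qquad z>0,\ r\ge1,
\end{equation}
such that $\|Z\bar X-Zm(Z)\|_{L^2}\le Cr_n$.
\end{theorem}

\begin{proof}
Choose multipliers by Lemma~\ref{lem:br}~b). For $i\notin D$ we take $\eta_i=0$, so that $Y_i=a_i(Z)=c_i(Z)$. We have $\EE a_i(Z)\le\EE Y_i=x_i$, and $\eta_i\le H_i$ by Lemma~\ref{lem:fc}~c). So \eqref{eq:env} gives $\eta_i\le c_i(Z)\le\bar c:=w\Gamma(Z)$, where $w=\max_jw_j\le C$.

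\emph{Step 1: The function $m$.} For fixed $z$, define
$$\psi_i(g):=\begin{cases}\max\{a_i,g\},&g\le c_i,\\ a_i,&g>c_i,\end{cases}\qquad\Psi(q):=q-\frac1n\sum_i\psi_i(\beta_iq),\qquad g,q\in\R.$$
Thus $\psi_i(g)$ is a best reply to a known benchmark $g$. The map $g\mapsto g-\psi_i(g)$ is non-decreasing, and $\psi_i$ is constant for $i\notin D$. By \eqref{eq:sub}, $\Psi(q)-\eps q$ is non-decreasing. Since $\Psi(0)\le0$, the number $q^*(z):=\sup\{q:\Psi(q)\le0\}$ lies in $[0,\infty)$.

As a function of the vector $(a_i,c_i)_i$, the number $q^*$ is non-decreasing and positively homogeneous of degree one. It therefore inherits the inequalities of Lemma~\ref{lem:fc}~b). Positive constants satisfy them too. Hence $m(z):=(q^*(z)+1/n)/z$ satisfies \eqref{eq:sand}.

\emph{Step 2: Each agent nearly plays $\psi_i$.} We fix a market scenario outside a null set, so that only the $\xi_j$ are random. The $Y_j$ are then independent with values in $[0,\bar c]$. Put
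$$\bar Y:=Z\bar X,\qquad q:=\EE[\bar Y\mid\F],\qquad t:=(2/\eps+2/\gamma_-)\,\bar c\,r_n .$$
Fix $i$, write $g:=\beta_iq$, and drop $Z$ from the notation. We have $|B_i-\beta_i\bar Y|\le\beta_i\bar c/n$ and $1/n\le r_n$. So Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
F_i(v)\le n^{-2}\ \text{ for }v<g-t,\qquad F_i(g+t)\ge1-n^{-2}.
\end{equation}
By the quadratic bound in Lemma~\ref{lem:fc}~a),
\begin{equation}\label{eq:small}
a_i\le v\le\bar c\ \text{ and }\ \ell_i(v)\le\eta_in^{-2}\quad\text{imply}\quad v\le a_i+t .
\end{equation}
Let $y\in[a_i,c_i]$ be any maximizer in \eqref{eq:max}. We claim:
\begin{itemize}
\item[(i)] $y\le\max\{a_i,g\}+2t$.
\item[(ii)] If $y<g-t$, then $y\le a_i+t$ and $g\ge c_i-2t$.
\end{itemize}
For (i), suppose that $y>v:=\max\{a_i,g+t\}$. Convexity, optimality and \eqref{eq:hoeff} give $\ell_i(a_i+y-v)\le\ell_i(y)-\ell_i(v)\le\eta_in^{-2}$. Hence $y\le v+t$ by \eqref{eq:small}.

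For (ii), note that the maximal value is non-negative and, by \eqref{eq:hoeff}, at most $\eta_in^{-2}-\ell_i(y)$. So $y\le a_i+t$ by \eqref{eq:small}. Suppose that $g<c_i-2t$. Then $\eta_i>0$, and $v:=g+t$ lies in $(a_i,c_i-t)$. Convexity gives $\ell_i(v)\le\eta_i(v-a_i)/(c_i-a_i)\le\eta_i(1-t/\bar c)$. So the value at $v$ is at least $\eta_i(t/\bar c-n^{-2})>\eta_in^{-2}$, which is a contradiction.

Distinguishing whether $g-t\le c_i$ and whether $g+3t\le c_i$, we deduce from (i) and (ii) that
$$\psi_i(g+3t)-4t\le y\le\psi_i(g-t)+3t .$$
Put $t':=3t/\eps$, so that $\beta_it'\ge3t$. Since $g\mapsto g-\psi_i(g)$ is non-decreasing, it follows that
$$\psi_i\big(\beta_i(q+t')\big)-\beta_it'-t\le Y_i\le\psi_i\big(\beta_i(q-t')\big)+\beta_it'+2t .$$

\emph{Step 3: Averaging.} We average over $i$ and over the draws, and use $\sum_i\beta_i\le n$. This gives $\Psi(q-t')\le2t$ and $\Psi(q+t')\ge-t$. Since $\Psi$ increases at least at rate $\eps$, we obtain $|q-q^*(Z)|\le5t/\eps\le Cr_n\Gamma(Z)$. Finally $\EE[(\bar Y-q)^2\mid\F]\le\bar c^2/n$, and $\Gamma(Z)\in L^2$.
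\end{proof}

The two theorems together locate the capital threshold in large populations.

\begin{corollary}\label{cor:sharp}
Assume (A).
\begin{itemize}
\item[a)] If $x_i>\alpha_ib_i+Cr_n$ for all $i$, then a Nash equilibrium exists.
\item[b)] If all utilities are logarithmic, $\sum_i\beta_i\le(1-\eps)n$ and $x_i<\alpha_ib_i-Cr_n$ for some $i$, then there is no Nash equilibrium, pure or not.
\end{itemize}
\end{corollary}

\begin{proof}
For a), apply Theorem~\ref{thm:ex}~b) with $\delta=1/(\eps\sqrt{n-1})$. For the finitely many $n$ with $\delta>\eps$, the assumption is void if $C$ is large. For b), consider an equilibrium and take $\gamma_\pm=1$. Then $Zm(Z)$ is constant, and hence $\|B_i-b_i\|_{L^2}\le Cr_n$. Therefore $x_i\ge\EE[B_i\1\{Y_i\ge B_i\}]\ge\alpha_ib_i-Cr_n$.
\end{proof}

\subsection{Replicating strategies}
Consider the Black Scholes market with $\theta\ne0$. The Kelly portfolio invests the fractions $(\sigma\sigma^\top)^{-1}\mu$ of wealth in the stocks. Let $\bar X_t$ and $\bar\pi_t$ be the averages of the agents' wealth and of their invested amounts at time $t$. Let $(M_t,\pi_t)$ be the wealth-portfolio pair which replicates $m(Z)$.

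\begin{theorem}\label{thm:repl}
Under the assumptions of Theorem~\ref{thm:agg}, we have for all $t<T$
$$\pi_t=\phi_tM_t(\sigma\sigma^\top)^{-1}\mu\qquad\text{with}\qquad\frac1{\gamma_+}\le\phi_t\le\frac1{\gamma_-},$$
and
$$\EE\sup_{t\le T}Z_t^2(\bar X_t-M_t)^2+\EE\int_0^TZ_t^2\|\sigma^\top(\bar\pi_t-\pi_t)\|^2dt\le Cr_n^2 .$$
\end{theorem}

\begin{proof}
We have $M_t=f(t,Z_t)$ with $f(t,z)=\EE[Z'm(zZ')]$ and $Z'=Z_T/Z_t$. For $t<T$ this function is smooth, and $f(t,\cdot)$ inherits \eqref{eq:sand}. It\^o's formula gives the first claim with $\phi_t=-Z_tf_z/f$. The process $N_t:=Z_t(\bar X_t-M_t)$ is a martingale in the Brownian filtration enlarged by the draws, and
$$dN_t=\big(Z_t\sigma^\top(\bar\pi_t-\pi_t)-N_t\theta\big)^\top dW_t .$$
Since $\EE N_T^2\le Cr_n^2$, the second claim follows from Doob's inequality and It\^o's isometry.
\end{proof}

\begin{remark}
\begin{itemize}
\item[a)] For a common power utility with risk aversion $\gamma$, the exposure $\phi_t$ lies between $1/\gamma$ and $1$. So competition can only move the fund from the Merton portfolio towards the Kelly portfolio, and never past it. By contrast, replicating a jump as in \cite{BS01} requires unbounded exposure near $T$.
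\item[b)] \cite{BG25} observe that the two-agent equilibrium is discontinuous at $\gamma=1$. For the fund, the range of exposures shrinks to the Kelly portfolio as $\gamma\to1$ from either side.
\item[c)] If $\beta_{ij}=1/(n-1)$, then \eqref{eq:sub} says that at least $\eps n$ agents hold their Merton wealth.
\end{itemize}
\end{remark}

\section{Logarithmic utility}\label{sec:log}
In this section, we assume (A) and $U_i=\ln$ for all $i$, and we look for pure equilibria. The weights $\beta_{ij}=1/(n-1)$ are included. For large $n$ we are in the case $\sum_i\alpha_i>1$. Let $\LL:=\{i:x_i<b_i\}$ be the set of agents who start behind their benchmarks.

\begin{theorem}[Pure equilibria]\label{thm:pure}
Assume (A) and logarithmic utility.
\begin{itemize}
\item[a)] If a pure Nash equilibrium exists, then $x_i\ge\alpha_ib_i-C/n$ for all $i$.
\item[b)] Fix the $\alpha_i$ and $\beta_i$. Draw the capitals $x_i\in[\eps,1/\eps]$ independently from densities bounded by $1/\eps$, and make them known to all agents. Outside an event of probability at most $Ce^{-n/C}$ the following holds. If $x_i\ge\alpha_ib_i$ for all $i$ and $|\LL|\ge\eps n$, then there is a pure Nash equilibrium. In it, $X_i=x_i/Z$ for $i\notin\LL$, and
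$$X_i=\1_{A_i}\sum_j\beta_{ij}X_j+\1_{A_i^c}\frac{\lambda_i}Z\quad\text{for }i\in\LL,\qquad\Big|Z\sum_iX_i-\sum_ix_i\Big|\le Ce^{-n/C},$$
with constants $\lambda_i>0$ and events $A_i\in\F$ of probability $\alpha_i$.
\end{itemize}
\end{theorem}

For the proof, put $s:=\sum_jx_j$, $S:=\sum_jY_j$, $\kappa_i:=\beta_i/(n-1+\beta_i)$ and $\kappa^*:=\max_i\kappa_i$. Then $\eps/n\le\kappa_i\le2/(\eps n)$, and $\sum_i\kappa_i\le1$ by Jensen's inequality. Moreover,
\begin{equation}\label{eq:kappa}
\kappa_iS=(1-\kappa_i)B_i+\kappa_iY_i,\qquad\kappa_is=(1-\kappa_i)b_i+\kappa_ix_i .
\end{equation}
So $Y_i-B_i$ has the sign of $Y_i-\kappa_iS$, and $\LL=\{i:x_i<\kappa_is\}$. In particular $\LL$ does not contain all agents, and $\kappa_\LL:=\sum_{i\in\LL}\kappa_i\le1-\eps/n$.

Against pure competitors we have $F_i(v)=\1\{v\ge B_i\}$. Then $\lambda_i=0$ is impossible, because \eqref{eq:max} would force $\eta_i>0$ and $Y_i=B_i$ a.s., contrary to \eqref{eq:slack}. For logarithmic utility, $a_i=\lambda_i$ and $c_i$ are constants. By Lemma~\ref{lem:br}, a pure admissible profile which satisfies \eqref{eq:var} is therefore an equilibrium if and only if there are $0<\lambda_i\le c_i$ such that
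\begin{equation}\label{eq:purebr}
Y_i=\max\{\lambda_i,B_i\}\text{ if }B_i<c_i,\qquad Y_i\in\{\lambda_i,B_i\}\text{ if }B_i=c_i,\qquad Y_i=\lambda_i\text{ if }B_i>c_i,
\end{equation}
and $\PP(Y_i\ge B_i)=\alpha_i$ whenever $c_i>\lambda_i$. We discard the null set on which \eqref{eq:purebr} fails. Agent $i$ is \emph{insured} in a scenario if $Y_i>\lambda_i$, and then $Y_i=B_i=\kappa_iS\le c_i$. She \emph{fails} if $Y_i<B_i$, and then $B_i\ge c_i$.

\begin{lemma}\label{lem:osc}
In a pure Nash equilibrium, $(1-\kappa^*)S(\omega)\le S(\omega')$ for all scenarios $\omega,\omega'$.
\end{lemma}

\begin{proof}
We mark values at $\omega'$ by a prime and suppose that $S'<(1-\kappa^*)S$. By \eqref{eq:kappa}, $B_i<\kappa_iS/(1-\kappa^*)$ in every scenario. If $i$ is not insured at $\omega$, then $Y_i=\lambda_i\le Y_i'$, so $Y_i/S<Y_i'/S'$. If she is insured at $\omega$, then $B_i'<\kappa_iS\le c_i$. She does not fail at $\omega'$, so $Y_i/S=\kappa_i\le Y_i'/S'$. The shares sum to one in both scenarios. Hence all agents are insured at $\omega$, and $Y_i'=\kappa_iS'$ for all $i$.

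In particular $c_1>\lambda_1$, so agent $1$ fails in some scenario $\omega''$. Then $\kappa_1S\le c_1\le B_1''$ gives $S''>(1-\kappa^*)S>S'$. Thus $\lambda_j\le\kappa_jS'<\kappa_jS''$ for all $j$. It follows that $Y_j''\le\kappa_jS''$ for all $j$, strictly for $j=1$. This contradicts $\sum_j\kappa_j\le1$.
\end{proof}

So the total deflated wealth has to be almost constant. Conversely, an equilibrium exists if the jumps
$$d_i:=\frac{\kappa_is-x_i}{1-\alpha_i}>0,\qquad i\in\LL,$$
can be balanced precisely enough.

\begin{lemma}\label{lem:constr}
Let $\tau\ge0$ satisfy $2\tau\le|x_i-\kappa_is|$ and $\tau<x_i-\alpha_i\kappa_is$ for all $i$. Suppose that there are $A_i\in\F$ with $\PP(A_i)=\alpha_i$, $i\in\LL$, such that $\Xi:=\sum_{i\in\LL}d_i(\1_{A_i}-\alpha_i)$ satisfies $|\Xi|\le(1-\kappa_\LL)\tau$. Then there is a pure Nash equilibrium with $X_i$ of the form in Theorem~\ref{thm:pure}~b) and $|S-s|\le\tau$.
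\end{lemma}

\begin{proof}
The operator $\Pi_i\Delta:=\Delta\1_{A_i}+\EE[\Delta\mid A_i^c]\1_{A_i^c}$ on $L^\infty(\F)$ has norm one and preserves expectations. Since $\kappa_\LL<1$, the equation $\Delta=\Xi+\sum_{i\in\LL}\kappa_i\Pi_i\Delta$ has a solution, and it satisfies $|\Delta|\le\tau$ and $\EE\Delta=0$. Put $Y_i:=x_i$ for $i\notin\LL$ and
\begin{equation}\label{eq:Y}
Y_i:=x_i+d_i(\1_{A_i}-\alpha_i)+\kappa_i\Pi_i\Delta,\qquad i\in\LL .
\end{equation}
Then $\EE Y_i=x_i$ and $S=s+\Delta$. An agent $i\notin\LL$ holds her Merton wealth and never fails, because $x_i\ge\kappa_is+2\tau\ge\kappa_iS$.

Let $i\in\LL$, so that $d_i\ge2\tau$. On $A_i^c$ we have $Y_i=\lambda_i:=\kappa_is-d_i+\kappa_i\EE[\Delta\mid A_i^c]$. This is positive, because $\kappa_is-d_i=(x_i-\alpha_i\kappa_is)/(1-\alpha_i)>\tau$. Put $c_i:=\kappa_i(s+\tau)>\lambda_i$. On $A_i$ we have $Y_i=\kappa_iS$, and hence $Y_i=B_i\in[\kappa_i(s-\tau),c_i]\subset[\lambda_i,c_i]$. On $A_i^c$,
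$$S-Y_i\ge(1-\kappa_i)s+d_i-(1+\kappa_i)\tau\ge(1-\kappa_i)(s+\tau),$$
which means $B_i\ge c_i$ by \eqref{eq:kappa}. Thus \eqref{eq:purebr} holds, and $\{Y_i\ge B_i\}=A_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
a) Since $\EE S=s$, Lemma~\ref{lem:osc} gives $S\ge(1-\kappa^*)s$. By \eqref{eq:var} and \eqref{eq:kappa}, $x_i\ge\alpha_i\kappa_i(1-\kappa^*)s\ge(1-\kappa^*)^2\alpha_ib_i$.

b) We may assume that $n$ is large. We have $d_i\le d^*:=2/\eps^3$, and we want to apply Lemma~\ref{lem:bal} to the numbers $d_i/d^*$. They are dependent through $s$, so we treat $s/n$ as a free parameter $y$. Let
$$f_i(u,y):=\frac{u(\kappa_iny-x_i)}{2d^*(1-\alpha_i)},\qquad1\le u\le e^n,\quad0\le y\le1/\eps,\quad i=1,\ldots,n.$$
For fixed $(u,y)$ these are independent. Each is affine in $x_i$, with a slope of modulus at least $1/(2d^*)$. Hence $|\sin f_i(u,y)|\le\delta$ has probability at most $C\delta$. The probability that this occurs for at least $\eps n/2$ indices is at most $2^n(C\delta)^{\eps n/2}$. We fix $\delta=\delta(\eps)\in(0,1)$ so small that this is at most $e^{-3n}$.

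We have $|\partial_uf_i|\le\frac12$ and $|\partial_yf_i|\le\frac12e^n$. So a grid of $Ce^{2n}$ points $(u,y)$ approximates all $f_i$ within $\delta/2$. Outside an event of probability $Ce^{-n}$, there are thus for \emph{every} $(u,y)$ fewer than $\eps n/2$ indices with $|\sin f_i(u,y)|\le\delta/2$. Now take $y=s/n$. If $N:=|\LL|\ge\eps n$, we obtain
$$\sum_{i\in\LL}\sin^2\Big(\frac{ud_i}{2d^*}\Big)\ge\frac{\delta^2}8N,\qquad1\le u\le e^N .$$
Lemma~\ref{lem:bal}, with the random vector realized as a function of $V_1$, yields events $A_i$ with $|\Xi|\le Ce^{-n/C}$. Since $1-\kappa_\LL\ge\eps/n$, we have $|\Xi|\le(1-\kappa_\LL)\tau$ for a deterministic $\tau\le Ce^{-n/C}$.

It remains to check the two conditions on $\tau$ in Lemma~\ref{lem:constr}. If $x_i\ge\alpha_ib_i$, then \eqref{eq:kappa} gives $x_i-\alpha_i\kappa_is\ge(1-\alpha_i)\kappa_ix_i\ge\eps^3/n>\tau$. Given the other capitals, $x_i-\kappa_is$ is affine in $x_i$ with slope $1-\kappa_i\ge\frac12$. So $\min_i|x_i-\kappa_is|<2\tau$ has probability at most $Cn\tau$, and we add this event to the exceptional one.
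\end{proof}

\section{Example}\label{sec:ex}
Let $n\ge12$ be even, $\beta_{ij}=1/(n-1)$ and $\alpha_i=\frac15$. Half of the agents have capital $3$ and the other half have capital $2$. Since $\chi(\alpha_i)b_i\le\frac65<2$, Theorem~\ref{thm:ex}~a) gives a Nash equilibrium for every $n$ and all utilities satisfying (U). Without randomization the situation is different.

\begin{theorem}\label{thm:ten}
With logarithmic utility, this game has a pure Nash equilibrium if and only if $n$ is a multiple of $10$.
\end{theorem}

\begin{proof}
Here $\kappa_i=1/n$ and $s=5n/2$. The set $\LL$ consists of the agents with capital $2$, and $d_i=d:=5/8$. If $10$ divides $n$, split $\LL$ into five equal groups and assign to each group one of five disjoint events of probability $\frac15$. Then $\Xi=0$, and Lemma~\ref{lem:constr} applies with $\tau=0$.

Now suppose that $10$ does not divide $n$ and that there is a pure equilibrium. By Lemma~\ref{lem:osc}, we have $S/n\ge\frac52(1-\frac1n)>2$ and $B_i<\frac52(\frac n{n-1})^2<3$. So the agents with capital $3$ hold their Merton wealth. An agent $i\in\LL$ has $\lambda_i\le2<S/n$, so she fails unless she is insured. Hence $c_i>\lambda_i$, and the event $A_i$ on which she is insured has probability $\frac15$. Formula \eqref{eq:Y} holds with $\Delta:=S-s$, because both sides agree on $A_i$, are constant on $A_i^c$ and have the same mean. If $J$ denotes the set of insured agents, summation gives
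$$\Delta=d\Big(|J|-\frac n{10}\Big)+\frac1n\sum_{j\in\LL}\Pi_j\Delta .$$
Thus $\Delta$ is not identically zero, and as $\EE\Delta=0$ it is not constant. It is a function of $J$, and we discard the values of $J$ which have probability zero.

Let $\Delta$ be maximal at $\omega_+$ and minimal at $\omega_-$. Put $J_\pm:=J(\omega_\pm)$, $h:=\Delta(\omega_+)-\Delta(\omega_-)>0$ and $h_j:=\Pi_j\Delta(\omega_+)-\Pi_j\Delta(\omega_-)$. The definition of $\Pi_j$ shows that $0\le h_j\le h$, and that $h_j>0$ for $j\in J_+$. We have
$$h=d\big(|J_+|-|J_-|\big)+\frac1n\sum_{j\in\LL}h_j .$$
The last term is at most $h/2$, so $|J_+|>|J_-|$. Pick $i\in J_+\setminus J_-$. Then $B_i(\omega_+)\le c_i\le B_i(\omega_-)$, that is, $h\le Y_i(\omega_+)-Y_i(\omega_-)=d+h_i/n$. Hence $h_j=0$ for $j\ne i$, so $J_+=\{i\}$ and $J_-=\emptyset$. But $\EE|J|=n/10>1$, so there is a scenario $\omega$ with two insured agents. If $j$ is one of them, then $c_j\ge B_j(\omega)>B_j(\omega_-)\ge c_j$, which is a contradiction.
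\end{proof}

The obstruction disappears when the capitals differ slightly. Add to each capital an independent amount which is uniform on $[-0.1,0.1]$. Then $x_i\ge\alpha_ib_i$ and $|\LL|\ge n/2$ still hold. By Theorem~\ref{thm:pure}~b), a pure equilibrium exists with probability at least $1-Ce^{-n/C}$, whether or not $10$ divides $n$.

\section{Conclusion}
With private randomization, the relative value-at-risk game has equilibria for heterogeneous utilities and for boundedly informative signals, provided that no agent is too poor compared with her benchmark. For average benchmarks in large populations without signals, the capital condition approaches $x_i\ge\alpha_ib_i$, which is the condition of \cite{BG25} for two logarithmic agents. Under \eqref{eq:sub}, the population as a whole invests approximately like a fund between the Merton and the Kelly portfolios. For logarithmic utility, generic differences in capital can replace the randomization.

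Some questions remain open. We do not know whether $\chi$ is optimal for small populations. The function $m$ depends on the multipliers of the equilibrium, and we have not shown that it is asymptotically the same for all equilibria. The case $\alpha_i=1$ and the aggregate wealth without \eqref{eq:sub} are not covered.

\section{Appendix}
\subsection{Best responses}
In this and the next subsection, we fix the competitors' wealth and drop the index $i$.

\begin{lemma}\label{lem:br}
\begin{itemize}
\item[a)] For every admissible wealth there is a pure one with the same expected utility and the same probability in \eqref{eq:var}.
\item[b)] If $X$ solves $(P_n)$, then \eqref{eq:max} and \eqref{eq:slack} hold for some $\lambda,\eta\ge0$.
\item[c)] If $X$ is admissible and satisfies \eqref{eq:var}, \eqref{eq:max} and \eqref{eq:slack} with $\lambda>0$, $\eta\ge0$, then $X$ solves $(P_n)$.
\end{itemize}
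\end{lemma}

\begin{proof}
a) Let $\mathcal C\subset\R^3$ be the set of triples $(\EE U(X'),\EE[ZX'],\EE F(ZX'))$, where $X'>0$ is $\F$-measurable and $U(X')$ and $ZX'$ are integrable. By (M), $\F$ is atomless. Pasting two claims along a set provided by Lyapunov's convexity theorem shows that $\mathcal C$ is convex. By Fubini's theorem, the triple of an admissible wealth is the mean over $\xi$ of points of $\mathcal C$. The mean of an integrable random vector with values in a convex subset of $\R^3$ lies in this set.

b) Let $u^*:=\EE U(X)$. A claim which costs less than $x$ can be scaled up, so $\mathcal C$ does not meet $(u^*,\infty)\times(-\infty,x]\times[\alpha,\infty)$. By separation there is a non-zero vector $(\lambda,y,\eta)\ge0$ with
$$\lambda u-yk+\eta p\le\lambda u^*-yx+\eta\alpha\qquad\text{for all }(u,k,p)\in\mathcal C .$$
Inserting the triple of $X$ gives \eqref{eq:slack}. Suppose that $y=0$. Doubling the pure counterpart of $X$ shows that $\lambda=0$. Then $p\le\alpha<1$ on $\mathcal C$, which is false for $X'=t/Z$ with large $t$. So we may take $y=1$.

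With $G(v):=\eta F(v)-\ell(v,Z)$, the inequality reads $\EE G(ZX')\le\EE G(Y)$. Enumerate the positive rationals, and let $ZX'$ be, in each scenario, the best of the first $j$ of them. Since $G$ is right-continuous, monotone convergence gives $\EE\sup_vG(v)\le\EE G(Y)$ as $j\to\infty$. This is \eqref{eq:max}.

c) If $X'$ is admissible and satisfies \eqref{eq:var}, then $0\le\EE G(Y)-\EE G(ZX')\le\lambda(\EE U(X)-\EE U(X'))$.
\end{proof}

\subsection{Floor and ceiling}
\begin{lemma}\label{lem:fc}
Let $\lambda,\eta\ge0$.
\begin{itemize}
\item[a)] On $[a,\infty)$ the function $\ell(\cdot,z)$ is convex, increasing and $1$-Lipschitz, with $\ell(a,z)=0$. For $v>a$ and $K\ge1$,
$$\ell(v,z)\ge\gamma_-\frac{(v-a)^2}{2v},\qquad\ell(v,z)\ge(1-K^{-\gamma_-})(v-Ka).$$
Moreover $a+\eta\le c\le2a+2\eta/\gamma_-$. For any distribution function $F$, the supremum of $\eta F-\ell$ is non-negative, and all maximizers lie in $[a,c]$.
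\item[b)] For $f\in\{a,c\}$ and $r\ge1$ we have $r^{1-1/\gamma_-}f(z)\le f(rz)\le r^{1-1/\gamma_+}f(z)$. In particular $a(z)\le\Gamma(z)\,\EE a(Z)$.
\item[c)] Suppose that \eqref{eq:max} holds and $\eta\PP(Y\ge B)\le\eta\alpha$. Then every $\F\vee\sigma(\xi)$-measurable $R\ge0$ satisfies
$$\EE\ell(Y,Z)+\eta\big(\PP(R\ge B)-\alpha\big)\le\EE R .$$
In particular $\eta\le4\,\EE B/(1-\alpha)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\lambda=0$ we have $a=0$ and $c=\eta$, and a) and b) are immediate. In these two parts, let $\lambda>0$.

a) We have $\partial_v\ell=1-U'(v/z)/U'(a/z)$. For $v\ge a$, \eqref{eq:rra} and $\gamma_-\le1\le\gamma_+$ give
\begin{equation}\label{eq:deriv}
\gamma_-(1-a/v)\le1-(a/v)^{\gamma_-}\le\partial_v\ell\le1-(a/v)^{\gamma_+}\le\gamma_+(1-a/v).
\end{equation}
Integration yields the bounds on $\ell$, and $v=c$ yields the bounds on $c$. The value of $\eta F-\ell$ at $a$ is non-negative. It is strictly smaller for $v<a$, and negative for $v>c$.

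b) Put $\hat a(z):=a(z)/z$ and $\hat c(z):=c(z)/z$. It suffices to show that their elasticities $-z\hat a'/\hat a$ and $-z\hat c'/\hat c$ lie in $[1/\gamma_+,1/\gamma_-]$. For $\hat a=I(\cdot/\lambda)$ this is (U). For $\hat c$ we may assume $\eta>0$. We differentiate $z(\hat c-\hat a)-\lambda[U(\hat c)-U(\hat a)]=\eta$ and use $\lambda U'(\hat a)=z$. This gives
$$-\frac{z\hat c'}{\hat c}=\frac{1-\hat a/\hat c}{1-U'(\hat c)/U'(\hat a)}=\frac{1-a/c}{\partial_v\ell(c,z)},$$
and \eqref{eq:deriv} applies. The last claim follows because $a(z)/a(1)$ lies between the two powers $z^{1-1/\gamma_\pm}$.

c) Comparing $Y$ with $\max\{a,R\}$, or with values decreasing to it if it is zero, gives $\eta F(Y)-\ell(Y,Z)\ge\eta F(R)-R$. Take expectations. For the last claim choose $R=2\,\EE[B\mid\F]/(1-\alpha)$. Then $\PP(R\ge B\mid\F)\ge(1+\alpha)/2$ by Markov's inequality.
\end{proof}

\subsection{The state game}
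\begin{lemma}\label{lem:state}
For all $\vartheta\in\Theta$ and $z>0$, the state game has a mixed equilibrium. The set of all $(\vartheta,z,\nu,e,p)$ such that $\nu$ is an equilibrium and \eqref{eq:Phi} holds is closed, with the weak topology for $\nu$. The correspondence $\Phi$ has a closed graph.
\end{lemma}

\begin{proof}
Let $(\vartheta^k,z^k)\to(\vartheta,z)$. Let $\nu^k\to\nu$ be mixed profiles on a common compact subset of $(0,\infty)^n$, such that no agent gains more than $\delta_k\to0$ by deviating from $\nu^k$ in the $k$-th game. The event defining $P_i$ is closed, so $\limsup_kP_i(\nu^k)\le P_i(\nu)$. For $v'>v$ we have $\liminf_k\nu^k(\sum_j\beta_{ij}v_j<v')\ge\nu(\sum_j\beta_{ij}v_j\le v)$. We test $\nu^k$ against the deviation $v'$ and then let $v'\downarrow v$. This gives, for every $v>0$,
$$\liminf_k\eta_i^kP_i(\nu^k)-\int\ell_i(\cdot,z)\,d\nu_i\ \ge\ \eta_i\,\nu\Big(\sum_j\beta_{ij}v_j\le v\Big)-\ell_i(v,z).$$
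The left side is at most the payoff of agent $i$ under $\nu$, so $\nu$ is an equilibrium. Integrating the right side against $\nu_i$ shows that $\eta_i^kP_i(\nu^k)\to\eta_iP_i(\nu)$. So \eqref{eq:Phi} passes to the limit. Equilibria are supported in $\prod_i[a_i,c_i]$, which locally in $(\vartheta,z)$ stays in a compact subset of $(0,\infty)^n$. This proves the two closedness claims.

For existence, restrict agent $i$ to the points $a_i+j/k$, $j=0,1,\ldots$, in $[a_i,c_i+1]$, and let $\nu^k$ be a mixed equilibrium of this finite game. A deviation outside $[a_i,c_i]$ is no better than $a_i$. Rounding a deviation in $[a_i,c_i]$ up to the grid loses at most $1/k$. So the first part applies to a convergent subsequence, with $\delta_k=1/k$.
\end{proof}

\subsection{Balanced events}
\begin{lemma}\label{lem:bal}
For every $\delta\in(0,1)$ there is an $N_0=N_0(\eps,\delta)$ with the following property. Let $N\ge N_0$, $\alpha\in[\eps,1-\eps]^N$ and $d\in[0,1]^N$, and suppose that
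$$\sum_{j=1}^N\sin^2(ud_j/2)\ge\delta N\qquad\text{for }1\le u\le e^N .$$
Then there is a random vector $J\in\{0,1\}^N$ with $\EE J=\alpha$ and $|\langle d,J-\alpha\rangle|\le2e^{-\eps\delta N/4}$ a.s.
\end{lemma}

\begin{proof}
Put $\tau:=e^{-\eps\delta N/4}$ and $h(t):=\tau^{-1}(1-|t|/\tau)^+$. The Fourier transform of $h$ is $\hat h(u)=(\sin(\tau u/2)/(\tau u/2))^2$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in the other data.

\emph{Step 1: A local limit theorem.} Let $p\in[\eps/2,1-\eps/2]^N$, and let $J_j$ be independent Bernoulli variables with means $p_j$. Fix $i$. Let $\Xi_i:=\sum_{j\ne i}d_j(J_j-p_j)$ have variance $\varsigma^2$ and characteristic function $\varphi$. The assumption for $u=1$ gives $\eps(\delta N-1)\le\varsigma^2\le N$. We claim that
\begin{equation}\label{eq:llt}
\EE h(\Xi_i+t)=\frac1{2\pi}\int_\R\hat h(u)e^{\mathrm iut}\varphi(u)\,du=\frac{1+o(1)}{\sqrt{2\pi}\,\varsigma},\qquad|t|\le2 .
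\end{equation}
We have
$$|\varphi(u)|^2=\prod_{j\ne i}\big(1-4p_j(1-p_j)\sin^2(ud_j/2)\big)\le\exp\Big(-\eps\sum_{j\ne i}\sin^2(ud_j/2)\Big).$$
The range $1\le|u|\le e^N$ thus contributes at most $h(0)e^{-\eps(\delta N-1)/2}$. The range $|u|>e^N$ contributes at most $2\tau^{-2}e^{-N}$. Both terms are exponentially small. For $|u|\le1$, concavity gives $|\sin(ud_j/2)|\ge|u|\sin(d_j/2)$, and so $|\varphi(u)|\le\exp(-\eps(\delta N-1)u^2/2)$. On this range we substitute $u=y/\varsigma$. For large $N$ the integrand is bounded by $e^{-\eps\delta y^2/4}$. By the central limit theorem it tends to $e^{-y^2/2}$ along any sequence of data with $N\to\infty$. Dominated convergence proves \eqref{eq:llt}.

\emph{Step 2: Approximate marginals.} Suppose in addition that $\langle d,p-\alpha\rangle=0$, and put $\Xi:=\langle d,J-\alpha\rangle=\langle d,J-p\rangle$. Reweight the law of $J$ proportionally to $h(\Xi-\tau)$. The new law is carried by $\{0\le\Xi\le2\tau\}$. By \eqref{eq:llt}, the mean weights given $J_i=1$ and given $J_i=0$ are positive and have ratio $1+o(1)$. So the new mean of $J_i$ is $p_i+o(1)$. The weight $h(\Xi+\tau)$ gives the same on $\{-2\tau\le\Xi\le0\}$. A suitable mixture of the two laws has $\EE\Xi=0$.

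\emph{Step 3: Exact marginals.} Equip $\mathcal H:=\{v\in\R^N:\langle d,v\rangle=0\}$ with the maximum norm. Let $\mathcal K\subset\mathcal H$ be the set of vectors $\EE J-\alpha$, taken over all laws of $J$ with $|\Xi|\le2\tau$ a.s.\ and $\EE\Xi=0$. This set is compact and convex. By Step 2, for large $N$ every $v\in\mathcal H$ with $\|v\|_\infty\le\eps/2$ is within $\eps/4$ of $\mathcal K$. If $0\notin\mathcal K$, then some linear functional of norm one on $\mathcal H$ is negative on $\mathcal K$. It takes the value $\eps/2$ at one of these $v$, and hence is at least $\eps/4$ at a point of $\mathcal K$. This contradiction shows that $0\in\mathcal K$.
\end{proof}

\end{document}
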